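\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Dl}{\Delta}
\newcommand{\Ld}{\Lambda}
\newcommand{\ld}{\lambda}
\newcommand{\sg}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\zt}{\zeta}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{The fastest rate in the free central limit theorem\\ for two-point laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider normalized sums of $n$ free random variables, each taking two values, whose laws may differ and may depend on $n$. We prove that the smallest possible Kolmogorov distance to the semicircle distribution lies between $(c/n)^n$ and $(C/n)^n$. For such sums we also prove a converse of the free Lindeberg theorem with no negligibility assumption. If $L$ is the quantity that controls the upper bound of Maejima and Sakuma, the distance is at least $\exp(-CL^{-2}\log(2/L))$, and this is optimal up to the value of $C$. The extremal examples have the same first $2n+1$ moments as the semicircle distribution.
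\end{abstract}

\section{Introduction}

The Lindeberg theorem and the Berry--Esseen inequality say when, and how fast, a sum of independent random variables becomes Gaussian. Both have versions for free random variables, with the semicircle distribution as the limit. This paper asks the opposite question: how close to the semicircle distribution can a free sum be?

For summands that need not be identically distributed, Chistyakov and G\"otze \cite{CG08} bounded the Kolmogorov distance by the square root of the Lyapunov fraction. Maejima and Sakuma \cite{MS23} extended this by truncation to summands with finite variances, and deduced the free Lindeberg theorem. After improvements by Neufeld \cite{N24,N25}, they removed the square root in \cite{MS26}. The resulting order is attained by identically distributed asymmetric two-point laws \cite[Proposition 2.5]{CG08}.

Less is known about lower bounds. For uniformly negligible summands, the necessity of the Lindeberg condition reduces to the classical case by \cite[Theorem 2.2]{CG08}. Without negligibility the classical tool is Cram\'er's decomposition theorem, whose free analogue is false \cite{BV95}. Reverse inequalities in the style of Hall and Barbour \cite{HB84} carry an additive error, and say nothing when the distance is smaller than that error. We give lower bounds with no error term for two-point laws, and show that they are attained.

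Let us fix the notation. Let $\mu_1,\dots,\mu_n$ be probability measures on $\R$ with mean zero and finite variances $\sg_j^2>0$, and put $B_n^2=\sum_j\sg_j^2$. Let $\mu^{(n)}$ be the law of $B_n^{-1}\sum_jX_j$, where the $X_j$ are free with laws $\mu_j$. Let $\mu_w$ be the standard semicircle distribution, $\Dl(\cdot,\cdot)$ the Kolmogorov distance, and $\Dl_n=\Dl(\mu^{(n)},\mu_w)$. As in \cite{MS23}, set
$$
\Ld_n(\ep)=\frac1{B_n^2}\sum_{j=1}^n\int_{|x|>\ep B_n}x^2\mu_j(dx),\qquad
\ell_n(\ep)=\frac1{B_n^3}\sum_{j=1}^n\int_{|x|\le\ep B_n}|x|^3\mu_j(dx),
$$
and put $L_n=\Ld_n(1)+\ell_n(1)$. The letters $c,C$ stand for positive absolute constants whose values may change. Either $\Ld_n(1)\ge1/2$, or H\"older's inequality gives $\ell_n(1)\ge(8n)^{-1/2}$. Hence
\begin{equation}\label{Lrange}
cn^{-1/2}\le L_n\le1 .
\end{equation}
Theorem 3.1 of \cite{MS23} gives $\Dl_n\le CL_n^{1/2}$. Its improvement reads as follows.

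\begin{prop}[from Lemma 7.1 in \cite{MS26}]\label{known}
We have $\Dl_n\le CL_n$.
\end{prop}

No lower bound holds for all laws, since $\Dl_n=0$ for semicircular summands. Our aim is to find how far $\Dl_n$ can fall below $L_n$ when each $\mu_j$ is a \emph{two-point law}, that is, has mean zero and is carried by exactly two atoms. We prove that in this case
\begin{equation}\label{results}
\Dl_n\ge\exp\Big(-\frac{C}{L_n^2}\log\frac2{L_n}\Big)\qquad\text{and}\qquad \Dl_n\ge\Big(\frac cn\Big)^n .
\end{equation}
We also construct, for each $n$, two-point laws depending on $n$ for which $L_n$ is of order $n^{-1/2}$ and $\Dl_n\le(C/n)^n$. So both inequalities in \eqref{results} are optimal up to the constants.

This speed needs both freeness and different laws. Identically distributed two-point laws give $\Dl_n\ge c/n$ (see after Lemma \ref{trunc}). A sum of $n$ classically independent two-valued variables has an atom of mass at least $2^{-n}$, so its distance to any Gaussian law is at least $2^{-n-1}$.

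The proofs rest on one observation: the free cumulants of $\mu^{(n)}$ are the multipole moments of $n$ coaxial circular loops carrying equal currents. The magnetic field of the loops is a generalized analytic function \cite{Ve62}, and so obeys an argument principle. Cancelling low-order terms by placing loops is an old theme in coil design \cite{Ga51}, and our example for $n=2$ is the Helmholtz coil.

Section 2 relates $\Dl_n$ to the free cumulants, and Section 3 introduces the field. Section 4 contains the main estimate, an inequality in the spirit of Tur\'an's power sum method \cite{T84}. We prove \eqref{results} in Section 5 and construct the example in Section 6.

\section{Estimates between the distance and the free cumulants}

From now on all $\mu_j$ are two-point laws and $B_n=1$. To a two-point law with atoms $x_-<0<x_+$ and variance $\sg^2=-x_-x_+$ we attach the point
$$
\zt=a+ib,\qquad a=x_++x_-,\quad b=2\sg .
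$$
This is a bijection onto the upper half-plane $\C^+$, and $|\zt|=x_+-x_-$. The reciprocal Cauchy transform of the law is $z-\sg^2/(z-a)$. Its Voiculescu transform is therefore, near infinity,
\begin{equation}\label{phi}
\phi_\zt(w)=\frac{\sqrt{(w-a)^2+b^2}-(w-a)}2=\int\frac{\rho_\zt(du)}{w-u},
\end{equation}
where $\rho_\zt$ is the positive measure on the vertical segment $[\bar\zt,\zt]$ defined by
$$
\int g\,d\rho_\zt=\frac{b^2}{2\pi}\int_0^\pi g(a+ib\cos t)\sin^2t\,dt .
$$
Its mass is $b^2/4=\sg^2$. At least a third of the mass comes from $|\cos t|\ge1/2$, so
\begin{equation}\label{mass}
\int|u|^k\rho_\zt(du)\ge\frac{b^2}{12}\Big(\frac{|\zt|}2\Big)^k .
\end{equation}

A \emph{configuration} is a finite list of points $\zt_j=a_j+ib_j\in\C^+$, with repetitions allowed. We associate with it
$$
\rho=\sum_j\rho_{\zt_j},\qquad s_k=\int u^k\rho(du)\in\R .
$$
For the configuration of $\mu_1,\dots,\mu_n$, formula \eqref{phi} shows that $s_k$ is the free cumulant of $\mu^{(n)}$ of order $k+2$. The semicircle distribution corresponds to $s_0=1$ and $s_k=0$ for $k\ge1$.

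\begin{lem}\label{trunc}
Let $\rho'$ and $s_k'$ belong to the configuration obtained by keeping only the points with $|\zt_j|\le10$. Then $0\le1-s_0'\le C\Dl_n$, and $|s_k'|\le C^k\Dl_n$ for all $k\ge1$.
\end{lem}

\begin{proof}
In a tracial $W^*$-probability space write $X_j=d_j(E_j-p_j)$, where the $E_j$ are free projections of trace $p_j\le1/2$ and $|d_j|=|\zt_j|$. Put $S=\sum_jX_j$. Since $d_j^2p_j\le2\sg_j^2$,
$$
\sum_{|d_j|>10}p_j\le\frac1{50},\qquad\sum_{|d_j|>10}|d_j|p_j\le\frac15 .
$$
Let $J=\{j:d_j>10\}$, $\Gamma=\sum_{j\in J}p_j$ and $Z=\sum_{j\in J}E_j$. We first show that $\Gamma\le11\Dl_n$.

Let $Q$ be the spectral projection of $Z$ for $[1/2,\infty)$. We have $\tr Z=\Gamma$, and the support projection of $Z$ has trace at most $\Gamma$. Hence $\tr(ZQ)\ge\Gamma/2$. Since $\tr Z^2\le\Gamma+\Gamma^2\le2\Gamma$, the Cauchy--Schwarz inequality gives $\tr Q\ge\Gamma/8$.

The variable $X=\sum_{j\notin J}X_j$ is centered and free from $Q$, so $\tr(QXQX)=(\tr Q)^2\tr X^2\le\tr Q$. By Chebyshev's inequality there is a projection $Q'\le Q$ with $\tr Q'\ge\frac34\tr Q$ and $Q'XQ'\ge-2Q'$. Then $Q'SQ'\ge(5-\frac15-2)Q'$, so the range of $Q'$ meets the spectral subspace of $S$ for $(-\infty,2]$ trivially. Thus
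$$
\Dl_n\ge\mu^{(n)}((2,\infty))\ge\tr Q'\ge3\Gamma/32 .
$$
The same bound holds for the indices with $d_j<-10$.

Now replace $X_j$ by the constant $-d_jp_j$ whenever $|d_j|>10$, and let $\nu$ be the law of the new sum. By \cite[Proposition 4.13]{BV93},
$$
\Dl(\nu_1\boxplus\nu_2,\nu_1'\boxplus\nu_2')\le\Dl(\nu_1,\nu_1')+\Dl(\nu_2,\nu_2'),
$$
and therefore $\Dl(\nu,\mu_w)\le23\Dl_n$. Free centered variables satisfy $\|\sum X_j\|\le\max\|X_j\|+2(\sum\sg_j^2)^{1/2}$ (see \cite{V86}), so $\nu$ is supported in $[-13,13]$. Hence the $k$th moments of $\nu$ and $\mu_w$ differ by at most $C^k\Dl_n$.

The $k$th free cumulant is a sum of at most $4^k$ products of moments of total order $k$, with coefficients of modulus at most $4^k$ (see \cite{NS06}). So the $k$th free cumulants also differ by at most $C^k\Dl_n$. The free cumulant of $\nu$ of order $k+2$ is $s_k'$, and the lemma follows.
\end{proof}

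If all $\zt_j$ equal $a+ib$ and $\Dl_n$ is small, no point is removed, and $s_1'=a$, $s_2'=a^2-1/n$. This proves the bound $\Dl_n\ge c/n$ mentioned in Section 1.

In the other direction we use a perturbed semicircle equation, as in \cite{CG08,MS26}.

\begin{lem}\label{upper}
Suppose that all $|\zt_j|\le r\le1/8$, that $s_1=\dots=s_{m-1}=0$, and that $\ep:=8(4r)^m\le1/2$. Then $\Dl_n\le C\ep\log(1/\ep)$.
\end{lem}

\begin{proof}
Put $e(w)=\sum_{k\ge m}s_kw^{-k-1}$. Since $|s_k|\le r^k$, we have $|e(w)|\le\ep$ and $|\Im e(w)|\le\ep|\Im w|$ for $|w|\ge1/2$. Let $G$ and $G_w$ be the Cauchy transforms of $\mu^{(n)}$ and $\mu_w$. The identity
\begin{equation}\label{pert}
z=1/G+G+e(1/G)
\end{equation}
holds near infinity, and hence on the component of $\{z\in\C^+:|G(z)|<2\}$ that contains the large $z$. Taking imaginary parts there gives $|G|^2\le1+\ep$. So this component is closed in $\C^+$, and equals $\C^+$.

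Write $z=x+iy$. From $z=1/G_w+G_w$ we get $|G_w|^2\le1/(1+y)$. Subtracting this equation from \eqref{pert},
$$
(G-G_w)(1-GG_w)=GG_w\,e(1/G).
$$
For $y\ge2\ep$ we have $1-|GG_w|\ge y/(4+4y)$. Thus $|G-G_w|$ is at most $3$ for $y\le2\ep$, at most $C\ep/y$ for $2\ep\le y\le1$, and at most $C\ep/y^2$ for $y\ge1$. Since $G$ is bounded, $\mu^{(n)}$ has no atoms, and the inversion formula
$$
\mu^{(n)}((-\infty,x])-\mu_w((-\infty,x])=\frac1\pi\int_0^\infty\Re(G-G_w)(x+iy)\,dy
$$
completes the proof.
\end{proof}

\section{The field of a configuration}

Write $z=x+iy=|z|e^{i\theta}$, $\partial=\frac12(\partial_x-i\partial_y)$ and $\bar\partial=\frac12(\partial_x+i\partial_y)$. A \emph{field}, on an open set symmetric about $\R$, is a real-analytic function $W$ such that $W(\bar z)=\overline{W(z)}$ and
\begin{equation}\label{field}
\bar\partial W=\frac{\Im W}{2y}\qquad(y\ne0).
\end{equation}
For $W=U-iV$ this means $U_y=V_x$ and $U_x+V_y+V/y=0$. In other words, $(U,V)$ is a meridian section of an axially symmetric vector field in $\R^3$ without curl or divergence. Fields form a real vector space containing the real constants. We use three standard facts.

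\smallskip
(F1) Put $q=\bar\partial W/W$, with $q=0$ where $W=0$, so that $|q|\le1/(2|y|)$. Let $\Omega$ be a bounded domain whose closure does not meet $\R$, and suppose that $W$ is defined on $\Omega$ except at finitely many points. Then
$$
\chi(z)=\frac1\pi\int_\Omega\frac{q(w)}{z-w}\,dA(w)
$$
is continuous, and $We^{-\chi}$ is holomorphic in $\Omega$ off those points. Here $dA$ is area measure. This is the similarity principle \cite[Chapter III]{Ve62}.

\smallskip
(F2) A field on a connected set is determined by its values on a real interval. Indeed, if $W=y^kf(x)+O(y^{k+1})$ with $k\ge1$, then \eqref{field} gives $ikf=\Im f$, so $f=0$.

\smallskip
(F3) Let $g$ be holomorphic in a disc centered on $\R$ and real on $\R$. The field with real values $g$ is
$$
Tg(z)=\frac1\pi\int_0^\pi g(x+iy\cos t)(1+\cos t)\,dt .
$$
One checks \eqref{field} by differentiating and using the following formula, which is an integration by parts:
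\begin{equation}\label{ImT}
\Im Tg(z)=\frac y\pi\int_0^\pi g'(x+iy\cos t)\sin^2t\,dt .
\end{equation}

For a complex parameter $u$ define, with the principal branch of the power,
$$
K_u(z)=\frac{2(x-u)^2-y^2-3i(x-u)y}{((x-u)^2+y^2)^{5/2}} .
$$
This is holomorphic in $u$ off the two rays $\{x+it:|t|\ge|y|\}$, and
\begin{equation}\label{Kbound}
|K_u(z)|\le C\min(|z-u|,|\bar z-u|)^{-3}.
\end{equation}
The function $K=K_0=2\partial\,\partial_x|z|^{-1}$ is the field of a dipole. It equals $(2x-iy)\bar z|z|^{-5}$, so $|K|\ge|z|^{-3}$. For $|u|<|z|$ we have $K_u=\sum_{k\ge0}u^kK^{(k)}$, where $K^{(k)}=(-\partial_x)^kK/k!$.

Let $Y_k(\theta)=P_k(\cos\theta)$, where $P_k$ is the Legendre polynomial. Laplace's integral and the generating function of the $P_k$ give
$$
T(u^k)=|z|^k\Big(Y_k-\frac{iY_k'}{k+1}\Big),\qquad
K^{(k)}=\frac{k+1}{|z|^{k+3}}\big((k+2)Y_{k+2}+iY_{k+2}'\big).
$$
The function $Y_k$ has $2k$ zeros on the circle, all simple. So these two fields do not vanish for $z\ne0$, and on circles about $0$ their winding numbers are
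\begin{equation}\label{wind}
k\ \text{ for } T(u^k),\qquad -(k+2)\ \text{ for }K^{(k)} .
\end{equation}

For $\zt=a+ib\in\C^+$ put
$$
W_\zt(z)=\frac b{4\pi}\int_0^{2\pi}\frac{b-(y+i(x-a))\cos t}{((x-a)^2+y^2+b^2-2by\cos t)^{3/2}}\,dt .
$$
This is the Biot--Savart field of a unit current in the circle of radius $b$ about the $x$-axis at position $a$; see \cite[Chapter 5]{J99}. It is a field on $\C\setminus\{\zt,\bar\zt\}$. By Amp\`ere's law, for a positively oriented circle $\gamma\subset\C^+\setminus\{\zt\}$,
\begin{equation}\label{ampere}
\Re\oint_\gamma W_\zt\,dz=1\ \text{ if $\gamma$ encloses $\zt$, and } 0 \text{ otherwise.}
\end{equation}
On the real axis $W_\zt(x)=b^2/(2|x-\zt|^3)$. For large $x$ this is $\phi_\zt''(x)=\int2(x-u)^{-3}\rho_\zt(du)$. Hence, by (F2),
\begin{equation}\label{rep}
W_\zt(z)=\int K_u(z)\,\rho_\zt(du)\qquad(z\notin[\bar\zt,\zt]).
\end{equation}
With $d=\min(|z-\zt|,|z-\bar\zt|)$ we have
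\begin{equation}\label{loopbound}
|W_\zt(z)|\le\frac b{2|z-\zt||z-\bar\zt|}\le\frac1{2d},\qquad |W_\zt(z)|\le\frac{Cb^2}{d^3}.
\end{equation}
For the first bound, the numerator in the integral defining $W_\zt$ has modulus at most the cube root of the denominator, and the remaining integral is elementary. The second bound follows from the first if $|z-a|\le2b$, and from \eqref{Kbound} and \eqref{rep} otherwise.

The \emph{field of a configuration} is
$$
W=\sum_jW_{\zt_j}-s_0K .
$$
By \eqref{rep},
\begin{equation}\label{multi}
W(z)=\sum_{k\ge1}s_kK^{(k)}(z)\qquad\text{for }|z|>\max_j|\zt_j| .
\end{equation}
The \emph{index} of a field at a point is its winding number on small circles about that point.

\begin{lem}\label{index}
{\rm(i)} The zeros of a nonzero field on a connected set are isolated and have positive index. Near a zero $z_0$ of index $k$, $|W|$ is comparable to $|z-z_0|^k$.

{\rm(ii)} Let $W$ be the field of a nonempty configuration plus a real constant. Near $\zt_j$ and $\bar\zt_j$, $|W|$ is comparable to an integer power of the distance to the point, and the index there is at least $-1$. At $0$ the index is $-2$.

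{\rm(iii)} If $g\ne0$ is a real polynomial, the indices of the zeros of $Tg$ in $\C^+$ add up to at most $\frac12\deg g$.

{\rm(iv)} No configuration of $n\ge1$ points has $s_1=\dots=s_{2n}=0$. If it has $s_0=1$ and $s_1=\dots=s_{2n-1}=0$, then $|a_j|^3\le4b_j$ for all $j$.
\end{lem}

\begin{proof}
(i) Off $\R$ use (F1). Near a real zero, $W=Tg$ by (F2) and (F3), and we apply \eqref{wind} to the first nonzero Taylor term of $g$.

(ii) By \eqref{loopbound}, $We^{-\chi}$ has at most a simple pole at $\zt_j$ and at $\bar\zt_j$. Near $0$ we have $W=-s_0K+O(1)$.

(iii) By \eqref{wind}, the winding number on large circles is $\deg g$. The zeros are symmetric about $\R$.

(iv) Since $W\not\equiv0$, there is a least $k\ge1$ with $s_k\ne0$. By \eqref{multi}, $W$ has winding number $-(k+2)$ on large circles. Let $Z$ be the number of zeros of $W$. By (i) and (ii), $-(k+2)\ge Z-2n-2$, that is, $k\le2n-Z$. This proves the first claim. If $k=2n$, then $W$ has no zeros. It is negative near $0$ on the real axis, and hence on all of $\R\setminus\{0\}$. Evaluating at $a_j\ne0$ gives $1/(2b_j)<2/|a_j|^3$.
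\end{proof}

\section{An estimate under the condition of small free cumulants}

The following estimate does not involve the number of points.

\begin{thm}\label{key}
Let $M\ge64$ be even. If a configuration satisfies $s_0\le1$ and $|s_k|\le M^{-M}$ for $1\le k\le M$, then
$$
\int|u|^M\rho(du)\le\Big(\frac C{\sqrt M}\Big)^M .
$$
\end{thm}

\begin{proof}
A point $u$ of the support of $\rho_{\zt_j}$ makes an angle at most $2b_j/|\zt_j|$ with the real axis. Hence, for even $k$,
\begin{equation}\label{pos}
\Re u^k\ge\tfrac12|u|^k\quad\text{on the support of $\rho_{\zt_j}$, if }2kb_j\le|\zt_j| .
\end{equation}
Call $\zt_j$ \emph{flat} if $2Mb_j<|\zt_j|$. Let $r$ be the largest modulus of a point that is not flat, with $r=0$ if there is none. By \eqref{pos} with $k=M$,
$$
\int|u|^Md\rho\le2M^{-M}+3r^M .
$$
So we may assume $r>M^{-1/2}$, and it suffices to prove $M\le Cr^{-2}$. Under this assumption
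\begin{equation}\label{small}
|s_k|\le8^{-M}r^k\quad(1\le k\le M),\qquad\int|u|^Md\rho\le5r^M .
\end{equation}
Let $W$ be the field of the configuration. We show that $W$ is very small far from the real axis, and that it cannot be so small at a point close to a loop with few neighbors.

\smallskip
\emph{Step 1: the field far from the axis.}
All $b_j$ are at most $4r$. Otherwise \eqref{mass} would give $\int|u|^Md\rho\ge\frac4{3M}2^Mr^M$, contradicting \eqref{small}.

Let $y\ge8r$. In the strip $|\Im u|\le4r$, the function $u\mapsto K_u(z)$ is holomorphic and bounded by $Cr^{-3}$. Thus $|K^{(k)}(z)|\le Cr^{-3}(4r)^{-k}$. Treating $|u|\le2r$ and $|u|>2r$ separately, we find that in the whole strip
$$
\Big|K_u(z)-\sum_{k<M}u^kK^{(k)}(z)\Big|\le Cr^{-3}\Big(\frac{|u|}{2r}\Big)^M .
$$
By \eqref{rep} and \eqref{small},
\begin{equation}\label{far}
|W(z)|\le Cr^{-3}2^{-M}\qquad(y\ge8r).
\end{equation}

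\emph{Step 2: a point with few neighbors.}
Among the points that are not flat, choose $\zt=a+ib$ maximizing $|\zt_j|+\sqrt{rb_j}$. Put
$$
\ld=\sqrt{r/b}\ge1,\qquad h=\sqrt{rb}=\ld b=r/\ld .
$$
Then $|\zt|+h\ge r$, and every point that is not flat satisfies
\begin{equation}\label{max}
\sqrt{rb_j}\le h+|\zt|-|\zt_j| .
\end{equation}
Let $N\ge1$ be the number of $j$ for which $\zt_j$ lies in
$$
\Omega'=\{x+iy:\ y>b/4,\ |x-a|<y/2\}.
$$
We claim that
\begin{equation}\label{count}
N\le Cb^{-2}e^{-c\ld}.
\end{equation}
Since $\sum_jb_j^2\le4$, we have $N\le64/b^2$, so we may assume $\ld\ge20$. Then $|\zt|-h\ge r/2$. As $\zt$ is not flat, $\ld^2\le4M$.

Let $\zt_j\in\Omega'$. If it is flat, then $2Mb_j<|a|+2b_j\le2Mb+2b_j$, so $b_j\le2b$. If it is not, then $|\zt_j|\ge|\zt|-b-b_j/2$, and \eqref{max} gives $\sqrt{rb_j}\le2h+\frac12\sqrt{rb_j}$, so $b_j\le16b$. In both cases $|a_j|\ge|\zt|-9b\ge|\zt|-h/2$. Thus $\rho_{\zt_j}$ has mass at least $b^2/64$ and is carried by $\{|u|\ge|\zt|-h/2\}$.

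Let $k$ be the largest even integer not exceeding $\ld^2/16$, so that $\ld^2/32\le k\le M$. A point that is not flat and has $|\zt_j|\ge|\zt|-h$ satisfies $b_j\le4b$ by \eqref{max}, and hence $2kb_j\le r/2\le|\zt_j|$. So \eqref{pos} applies to all such points and to all flat points. The remaining measures $\rho_{\zt_j}$ are carried by $\{|u|\le|\zt|-h\}$. Therefore
$$
\frac{Nb^2}{128}\Big(|\zt|-\frac h2\Big)^k\le(|\zt|-h)^k+8^{-M}r^k .
$$
It follows that $Nb^2/128\le e^{-k/(2\ld)}+4^{-M}\le2e^{-\ld/64}$, which proves \eqref{count}.

\smallskip
\emph{Step 3: propagation of smallness.}
Put
$$
\Omega=\{x+iy:\ b/2<y<8r,\ |x-a|<y/4\},\qquad\Pi(z)=\prod_{\zt_j\in\Omega'}\frac{z-\zt_j}{z-\bar\zt_j}.
$$
Then $|\Pi|\le1$ in $\C^+$. For $z\in\Omega$ and every $j$ we have $|W_{\zt_j}\Pi|\le Cb_j^2/y^3$. Indeed, if $\zt_j\notin\Omega'$ or $b_j\le y/2$, then $|z-\zt_j|\ge y/10$ and we use the second bound in \eqref{loopbound}. Otherwise we use the first bound and the $j$th factor of $\Pi$. Together with \eqref{Kbound}, this gives $|W\Pi|\le Cb^{-3}$ in $\Omega$. On the top side of $\Omega$, \eqref{far} gives $|W\Pi|\le Cb^{-3}2^{-M}$.

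Take $\chi$ from (F1). The domain $\Omega$ is covered by $C\log(2\ld)$ layers $\{t\le y\le2t\}$. Each layer has diameter $O(t)$, and $|q|\le1/(2t)$ on it. Hence $|\chi|\le C\log(2\ld)$. The function $W\Pi e^{-\chi}$ is bounded, so it is holomorphic in all of $\Omega$.

The harmonic measure of the top side is at least $c$ at the point $a+4ir$. By a Harnack chain of $C\log(2\ld)$ discs, it is at least $c\ld^{-C}$ in the disc $|z-\zt|\le b/8$. The two-constants theorem yields, in this disc,
\begin{equation}\label{twoconst}
\log|W\Pi|\le3\log(1/b)+C\log(2\ld)-cM\ld^{-C}.
\end{equation}

On the circle $|z-\zt|=t<b/8$,
$$
-\log|\Pi(z)|\le\sum_{\zt_j\in\Omega'}\log\Big(1+\frac{3b}{\big|t-|\zt_j-\zt|\big|}\Big).
$$
The mean of the right side over $t\in(0,b/8)$ is at most $CN$. So we can choose $t$ such that $|\Pi|\ge e^{-CN}$ on the circle. The field $K$ is a gradient, so \eqref{ampere} shows that $\Re\oint W\,dz\ge1$ on this circle. Hence $|W|\ge1/b$ at one of its points. Comparing with \eqref{twoconst},
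$$
cM\ld^{-C}\le CN+C\log(2\ld)+2\log(1/b).
$$
Let $H$ be the right side of \eqref{count}. Then $1\le N\le H$ and $2\log(1/b)\le\log H+C\ld$. Since $b^{-2}=\ld^4r^{-2}$, we conclude that
$$
M\le C\ld^CH\le Cr^{-2}\ld^Ce^{-c\ld}\le Cr^{-2}. \qedhere
$$
\end{proof}

\section{The converse of the free Lindeberg theorem and the lower bounds}

\begin{thm}\label{converse}
If $\mu_1,\dots,\mu_n$ are two-point laws, then
$$
\Dl_n\ge\exp\Big(-\frac C{L_n^2}\log\frac2{L_n}\Big).
$$
\end{thm}

\begin{proof}
By Lemma \ref{trunc} there is an absolute constant $C_1\ge1$ with the following property. If $M\ge64$ is even and $\Dl_n\le(C_1M)^{-M}$, then Theorem \ref{key} applies to $\rho'$. In that case H\"older's inequality gives $\int|u|\,d\rho'\le C/\sqrt M$. The law $\mu_j$ is supported in $[-|\zt_j|,|\zt_j|]$, so \eqref{mass} with $k=1$ gives
$$
L_n\le\sum_{|\zt_j|\le10}|\zt_j|\sg_j^2+(1-s_0')\le6\int|u|\,d\rho'+C\Dl_n\le\frac{C_2}{\sqrt M}
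$$
with an absolute constant $C_2$. Now take the least even $M\ge64$ with $M>(C_2/L_n)^2$. For this $M$ the last inequality fails, so $\Dl_n>(C_1M)^{-M}$. Since $M\le CL_n^{-2}$, the theorem follows.
\end{proof}

For $0<\ep\le1$ we have $\ep\Ld_n(\ep)\le L_n\le\Ld_n(\ep)+\ep$. Theorem \ref{converse} and Proposition \ref{known} therefore give the following.

\begin{cor}
For a triangular array of two-point laws, $\Dl_n\to0$ if and only if $\Ld_n(\ep)\to0$ for every $\ep>0$. No negligibility assumption is needed.
\end{cor}

Theorem \ref{converse} and \eqref{Lrange} give
\begin{equation}\label{crude}
\Dl_n\ge\exp(-Cn\log(2n)).
\end{equation}
To find the exact coefficient of $n\log n$, we use a Jensen formula across the real axis.

\begin{thm}\label{sharp}
If $\mu_1,\dots,\mu_n$ are two-point laws, then $\Dl_n\ge(c/n)^n$.
\end{thm}

\begin{proof}
By \eqref{crude} we may assume that $n$ is large, and we may also assume $\Dl_n\le n^{-n}$. Let $W$ be the field of the configuration in Lemma \ref{trunc}. That configuration has at most $n$ points, all in $|\zt|\le10$, and $s_0'\ge1/2$. By \eqref{Kbound} and Cauchy's estimate, $|K^{(k)}(z)|\le C|z|^{-3}(2/|z|)^k$. So Lemma \ref{trunc} and \eqref{multi} give an absolute constant $R\ge20$ such that
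\begin{equation}\label{outside}
|W(z)|\le C\Dl_n\qquad(|z|\ge R).
\end{equation}
For $\alpha\in[0,1]$ consider the field $W_\alpha=W+\alpha\Dl_n$, and put $q_\alpha=\bar\partial W_\alpha/W_\alpha$.

\smallskip
\emph{Step 1: for some $\alpha$,}
\begin{equation}\label{qint}
\int_{|z|\le3R}|q_\alpha|\,dA\le C\log n .
\end{equation}
This is a version of Nevanlinna's lemma on the logarithmic derivative. The restriction of $W_\alpha$ to $\R$ is
$$
f(x)=\sum_{|\zt_j|\le10}\frac{b_j^2}{2((x-a_j)^2+b_j^2)^{3/2}}-\frac{2s_0'}{|x|^3}+\alpha\Dl_n .
$$
Let $\tau=\tau(x,\alpha)$ be the largest number in $[0,1]$ such that $f$ extends holomorphically to $|u-x|<2\tau$ and satisfies $|f(u)-f(x)|\le\frac12|f(x)|$ there. For $|y|<\tau$ we have $W_\alpha(x+iy)=Tf(x+iy)$. Hence $|W_\alpha|\ge\frac12|f(x)|$, while \eqref{ImT} and Cauchy's estimate give $|\Im W_\alpha|\le|y||f(x)|/(4\tau)$. So $|q_\alpha|\le1/\tau$ for $|y|<\tau$. Using $|q_\alpha|\le1/(2|y|)$ elsewhere,
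\begin{equation}\label{vertical}
\int_{-3R}^{3R}|q_\alpha(x+iy)|\,dy\le C+\log(1/\tau).
\end{equation}

Fix $\eta\in(0,1/2)$ and cover $[-3R,3R]$ by $C/\eta$ intervals of length $\eta$. Discard those whose midpoint is within $8\eta$ of $0$ or of some $a_j$. Their total length is at most $Cn\eta$.

Let $x_0$ be the midpoint of a remaining interval. In $|u-x_0|\le4\eta$ the function $f$ is holomorphic and bounded by $C\eta^{-3}$. So for $d=\lceil C\log(1/(\eta\Dl_n))\rceil$, its Taylor polynomial $g$ of order $d$ satisfies
$$
|f-g|\le\eta\Dl_n/20\qquad\text{in }|u-x_0|\le\eta .
$$
By \eqref{crude}, $d\le Cn^2/\eta$. Discard the pairs $(x,\alpha)$ for which $|f(x)|<\eta\Dl_n$; for each $x$, these $\alpha$ have measure at most $2\eta$. Discard also those for which $x$ is within $\eta^2/d$ of a zero of $g$; for each $\alpha$, these $x$ have measure at most $2\eta^2$ in each interval.

For a remaining pair and $|u-x|\le\eta^2/(10d^2)$, factoring $g$ gives
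$$
|g(u)/g(x)-1|\le\big(1+\tfrac1{10d}\big)^d-1\le\tfrac19 ,
$$
and therefore $|f(u)-f(x)|\le\frac12|f(x)|$. We have shown that $\tau\ge c\eta^4/n^4$ outside a set of pairs $(x,\alpha)$ of measure at most $Cn\eta$. As $\eta$ is arbitrary,
$$
\int_0^1\int_{-3R}^{3R}\log(1/\tau)\,dx\,d\alpha\le C\log n .
$$
With \eqref{vertical} this proves \eqref{qint}. Fix such an $\alpha$.

\smallskip
\emph{Step 2: Jensen's formula.}
Let $D$ be the disc about $0$ of radius $r_0=c_0n^{-1/2}$. In $D$ we have $|s_0'K|\ge1/(2r_0^3)$. By \eqref{loopbound}, the mean of $\sum_j|W_{\zt_j}|$ over $D$ is at most $Cn/r_0=Cc_0^2/r_0^3$. So for a small absolute constant $c_0$ there is a set $A\subset D$, of half the area of $D$ and free of singular points, on which $|W_\alpha|\ge1$.

Fix $z_0\in A$, and let $I(t)$ be the mean of $\log|W_\alpha|$ over the circle $|z-z_0|=t$. By Lemma \ref{index}, $\log|W_\alpha|$ has only finitely many singularities in $|z|\le3R$, all logarithmic. So $I$ is continuous on $[0,2R]$, and $I(0)\ge0$. Except at finitely many radii, writing $\bar\partial$ in polar coordinates gives
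$$
I'(t)=\frac{w(t)}t+\frac1\pi\int_0^{2\pi}\Re\big(e^{-i\theta}q_\alpha(z_0+te^{i\theta})\big)\,d\theta ,
$$
where $w(t)$ is the winding number of $W_\alpha$ on the circle.

Let $p$ run through the points $\zt_j,\bar\zt_j$ of the configuration and the point $0$ taken twice. There are at most $2n+2$ such points. By Lemma \ref{index}, $-w(t)$ is at most the number of $p$ inside the circle. Integrating up to $t=2R$ and using \eqref{outside},
$$
\log(C\Dl_n)\ge I(2R)\ge-\sum_p\log\frac{2R}{|p-z_0|}-\frac1\pi\int_{|z|\le3R}\frac{|q_\alpha(z)|}{|z-z_0|}\,dA(z).
$$
Now average over $z_0\in A$. For every $z\in\C$ the mean of $1/|z-z_0|$ is at most $C\sqrt n$. By concavity of the logarithm and \eqref{qint},
$$
\log(C\Dl_n)\ge-(2n+2)\log(C\sqrt n)-C\sqrt n\log n\ge-n\log n-Cn . \qedhere
$$
\end{proof}

\section{An example attaining the lower bounds}

The example is an analogue of Gauss quadrature. We obtain it by extremizing the next moment, as in the theory of Chebyshev systems \cite{KS66}. The following lemma takes the place of the Chebyshev property. It must allow coinciding points.

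\begin{lem}\label{open}
For $m\ge1$, the map $(\zt_1,\dots,\zt_m)\mapsto(s_0,\dots,s_{2m-1})$ from $(\C^+)^m$ to $\R^{2m}$ is open.
\end{lem}

\begin{proof}
For a real polynomial $g$ put $\psi_g(z)=\int g\,d\rho_z$. By \eqref{ImT}, $\psi_g=\frac y2\Im T\tilde g$, where $\tilde g$ is a real primitive of $g$. Since $\partial_xT\tilde g=Tg$, equation \eqref{field} gives
$$
\partial\psi_g=\frac y{4i}\,Tg .
$$
Let $g\ne0$ and $w\in\C^+$, and let $k\ge0$ be the index of $Tg$ at $w$. By (F1), the lowest-order Taylor term of $Tg(w+h)$ is a nonzero multiple of $h^k$. Hence
\begin{equation}\label{jet}
\psi_g(w+h)=\psi_g(w)+\Re(\beta h^{k+1})+O(|h|^{k+2}),\qquad\beta=\frac{2\,\partial^{k+1}\psi_g(w)}{(k+1)!}\ne0 ,
\end{equation}
and $\partial^l\psi_g(w)=0$ for $1\le l\le k$.

Fix a configuration of $m$ points. Let $w_\nu$ be its distinct points, $I_\nu=\{j:\zt_j=w_\nu\}$ and $k_\nu=|I_\nu|$. On real polynomials of degree at most $2m-1$ consider the real-linear map
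$$
g\mapsto\big(2\,\partial^l\psi_g(w_\nu)/l!\big)_{\nu,\ 1\le l\le k_\nu}\in\C^m .
$$
If $g\ne0$ were in its kernel, $Tg$ would have zeros in $\C^+$ of total index at least $m$, contrary to Lemma \ref{index}(iii). So the map is bijective. The preimages of the coordinate vectors and of $-i$ times the coordinate vectors form a basis of these polynomials.

Move each $\zt_j$ to $\zt_j+h_j$, and use the increments of $\int g\,d\rho$, for $g$ in this basis, as coordinates on the target $\R^{2m}\cong\C^m$. By \eqref{jet}, the map of the lemma becomes
$$
Q_{\nu,l}(h)=\sum_{j\in I_\nu}h_j^l+O\Big(\sum_{j\in I_\nu}|h_j|^{l+1}+\sum_{\nu'\ne\nu}\sum_{j\in I_{\nu'}}|h_j|^{k_{\nu'}+1}\Big),\qquad1\le l\le k_\nu .
$$
Substitute $h_j=t^{1/k_\nu}v_j$ for $j\in I_\nu$. Since $l/k_\nu\le1$, the functions $t^{-l/k_\nu}Q_{\nu,l}$ converge to $\sum_{j\in I_\nu}v_j^l$ as $t\downarrow0$, uniformly on the closed unit ball of $\C^m$. The limit map is holomorphic and, by Newton's identities, vanishes only at $v=0$. So it has positive Brouwer degree at $0$. For all small $t$ the rescaled map has the same degree, and its image contains a neighborhood of $0$. This proves the lemma.
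\end{proof}

\begin{thm}\label{example}
For every $n\ge1$ there are two-point laws $\mu_1,\dots,\mu_n$, depending on $n$, with $B_n=1$ and the following properties.

{\rm(a)} The moments of $\mu^{(n)}$ and $\mu_w$ agree up to order $2n+1$.

{\rm(b)} Each $\mu_j$ is supported in $[-C/\sqrt n,C/\sqrt n]$.

{\rm(c)} $\Dl_n\le(C/n)^n$.

\noindent No choice of $n$ two-point laws makes the moments agree up to order $2n+2$.
\end{thm}

\begin{proof}
The last assertion is Lemma \ref{index}(iv). For (a) we need a configuration of $n$ points with
\begin{equation}\label{target}
s_0=1,\qquad s_1=\dots=s_{2n-1}=0 .
\end{equation}

We first satisfy \eqref{target} with any finite number of points. Put $\zt(a)=a+i\sqrt{1-a^2}$. The measure $\int_{-1}^1\rho_{\zt(a)}\,da$ has density $\frac1{2\pi}\sqrt{1-|u|^2}$ on the unit disc. It is rotation invariant, so it annihilates $u^k$ for all $k\ge1$. Moreover, $\int u^kd\rho_{\zt(a)}$ is a polynomial in $a$ of degree at most $k+2$. By \cite{SZ84}, there are finitely many nodes $a_1,\dots,a_N\in(-1,1)$ such that
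$$
\frac1N\sum_{j=1}^NP(a_j)=\frac12\int_{-1}^1P(a)\,da\qquad\text{for all polynomials $P$ of degree at most }2n+1 .
$$
A suitable dilation of the points $\zt(a_j)$ satisfies \eqref{target}.

Now minimize $s_{2n}$ over all configurations of at most $N$ points that satisfy \eqref{target}. For these, $\rho$ is carried by the strip $|\Im u|\le2$, where $\Re u^{2n}\ge\frac12|u|^{2n}-A_n$ with $A_n$ depending only on $n$. So $s_{2n}$ is bounded below, and $\int|u|^{2n}d\rho$ is bounded along a minimizing sequence.

Pass to a subsequence in which the number of points is constant and each point converges in $\C^+\cup\R\cup\{\infty\}$. A point tending to a real limit contributes $o(1)$ to every $s_k$. A point tending to $\infty$ contributes $o(1)$ to $s_k$ for $k<2n$, and eventually contributes a nonnegative amount to $s_{2n}$. Hence the limits that lie in $\C^+$ form a minimizing configuration.

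Suppose that this configuration had more than $n$ points. By Lemma \ref{open} with $m=n+1$, we could move $n+1$ of them so as to decrease $s_{2n}$ while preserving \eqref{target}. So it has at most $n$ points. By Lemma \ref{index}(iv) it has exactly $n$, and (a) follows.

For (b) and (c) we may assume that $n$ is large. Theorem \ref{key} with $M=2n-2$ and \eqref{mass} give
$$
\frac{b_j^2}{12}\Big(\frac{|\zt_j|}2\Big)^M\le\Big(\frac C{\sqrt M}\Big)^M .
$$
By Lemma \ref{index}(iv), $|a_j|^3\le4b_j$. So if $|\zt_j|\ge n^{-1/2}$, then $b_j\ge cn^{-3/2}$, and
$$
|\zt_j|\le(Cn^3)^{1/M}\frac C{\sqrt M}\le\frac C{\sqrt n}.
$$
This proves (b). Finally, Lemma \ref{upper} with $r=C/\sqrt n$ and $m=2n$ gives $\Dl_n\le C(C/n)^nn\log n$, which is (c) after enlarging $C$.
\end{proof}

For $n=2$ one can take the law with atoms $(1\pm\sqrt5)/\sqrt8$ and its reflection. The points are $(\pm1+2i)/\sqrt2$, so the distance between the two loops equals their radius. This is the Helmholtz coil.

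By (b) and \eqref{Lrange}, the laws in Theorem \ref{example} satisfy $cn^{-1/2}\le L_n\le Cn^{-1/2}$. Combining this with (c) and Theorem \ref{sharp}, we obtain the following.

\begin{cor}
For every $n\ge1$,
$$
\Big(\frac cn\Big)^n\le\inf\Dl(\mu^{(n)},\mu_w)\le\Big(\frac Cn\Big)^n ,
$$
where the infimum is over all two-point laws $\mu_1,\dots,\mu_n$. Moreover, the laws in Theorem \ref{example} satisfy $L_n\to0$ and, for large $n$,
$$
\Dl_n\le\exp\Big(-\frac c{L_n^2}\log\frac2{L_n}\Big).
$$
Thus Theorem \ref{converse} is optimal up to the value of its constant.
\end{cor}

We have not determined the best constants. The representation \eqref{phi} is special to two-point laws, and the corresponding questions for laws with three or more atoms are left open.

\end{document}
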